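# Strong approximation of two-sample shift processes based on ranked set samples with growing set sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** Ghosh and Tiwari (2007) proved that the horizontal and vertical shift processes of two ranked set samples converge weakly when the set sizes are fixed. We strengthen this to a Gaussian coupling with error $M^{-1/2}$ times a power of $\log M$, where $M$ is the number of measured units. This rate is optimal up to the logarithmic factor. We work on compact ranges of quantile levels, with smooth distributions and comparable sample sizes. The result covers all perfectly ranked designs with bounded set sizes. It also holds uniformly over perfectly ranked balanced designs with comparable set sizes, even with a single cycle. For perfectly ranked balanced samples with a common set size $k\to\infty$, we deduce a Gumbel limit and the asymptotic width of simultaneous bands. For balanced samples with common set size $k$ and $m\ge2$ cycles, the usual bootstrap band is asymptotically correct under perfect ranking if and only if $(\log k)/m\to0$. Resampling $m-1$ units per rank removes this restriction, for every ranking rule.

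**Keywords** Shift function · ROC curve · Ranked set sampling · Strong approximation · Gumbel law · Bootstrap

## 1 Introduction

Let $F$ and $G$ be continuous distribution functions, with inverses understood in the usual left-continuous sense. They can be compared through the horizontal and vertical shift functions

$$\Delta(x)=G^{-1}\circ F(x)-x,\qquad \Lambda(p)=G\circ F^{-1}(p)-p .$$

These are the Q–Q and P–P curves with the diagonal subtracted, and $\Lambda$ determines the ROC curve.

For simple random samples of total size $M$, the limit theory goes back to Doksum (1974). Aly (1986) and Aly et al. (1987) gave strong approximations. An argument that linearizes the quantile process and then applies the coupling of Komlós et al. (1975) is limited by the Bahadur–Kiefer remainder, of order $M^{-1/4}$ up to logarithms (Kiefer, 1970). Hsieh and Turnbull (1996) state a remainder $o(M^{-1/2}\log^2M)$ for the vertical shift of two simple random samples, and we claim no new rate in that case. Cattaneo and Yu (2024) give recent couplings for linear empirical processes of identically distributed data.

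In ranked set sampling, each measurement is made on a unit of prescribed rank within its own independent set of units. A balanced ranked set sample (BRSS) with set size $k$ and $m$ cycles uses each of the $k$ ranks $m$ times. A generalized ranked set sample (GRSS) allows arbitrary ranks and set sizes. Ghosh and Tiwari (2007) obtained weak convergence of both shift processes for perfectly ranked GRSS, together with bootstrap bands. Dümbgen and Zamanzade (2020) refined the underlying one-sample limit theory. In both papers the set sizes stay fixed and the Gaussian limits come without a rate.

Our main result is a Gaussian coupling of the two nonlinear shift processes at a nearly optimal rate, with the set sizes allowed to grow. It requires a compact range of quantile levels and conditions (A1)–(A3) below. The proof has two main ideas. First, the Cramér–Rao inequality, applied to the rank of an observation given its value, splits an independent Ornstein–Uhlenbeck process off the ranked set Gaussian process. Second, we divide this stationary component into scales and undo the random time change one scale at a time. This avoids the Bahadur–Kiefer remainder. For balanced samples with a common set size we then find the width of simultaneous bands under perfect ranking, and determine when the bootstrap reproduces it.

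We write $\ell=\log M$, and $\|\cdot\|$ for the supremum norm on a fixed interval $[a,b]\subset(0,1)$ with $a<b$. A bound holds *with high probability* (whp) if, for every $A>0$, its constants can be chosen so that it fails with probability at most $CM^{-A}$. Constants $c,C$, and those implied by $O(\cdot)$, depend only on $A,a,b$, the constant $L$ of Sect. 2 and, where relevant, the level $\alpha$.

Section 2 contains the approximation theorem, Sect. 3 the limit law and a test, and Sect. 4 the bootstrap results. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Asymptotic properties

Let $X_1,\dots,X_{M_1},Y_1,\dots,Y_{M_2}$ be independent, and put $M=M_1+M_2$ and $\lambda_j=M_j/M$. Suppose that $X_i$ has distribution function $B_{1i}\circ F$ and $Y_i$ has distribution function $B_{2i}\circ G$, where the $B_{ji}$ are continuous distribution functions on $[0,1]$. We assume that

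$$h_j=\frac1{M_j}\sum_iB_{ji}$$

is known and strictly increasing.

Under perfect ranking, the unit of rank $r$ in a set of size $k$ has $B_{ji}$ equal to the Beta$(r,k-r+1)$ distribution function. By a *ranking rule* we mean any way of assigning the labels $1,\dots,k$ to the units of a set, possibly at random or through covariates, that is used independently in all sets of a sample. In a BRSS, $h_j$ is the identity for every ranking rule.

Following Chen (2001), set

$$\hat F=h_1^{-1}\circ EDF_X,\qquad \hat G=h_2^{-1}\circ EDF_Y,$$

where $EDF$ denotes the empirical distribution function. Let $\hat\Delta$ and $\hat\Lambda$ be the plug-in estimators. As in Dümbgen and Zamanzade (2020), we use the actual design proportions rather than their limits. The shift process $\mathbb S$ is either

$$\mathbb S_\Delta=\sqrt M(\hat\Delta-\Delta)\circ F^{-1}\qquad\text{or}\qquad \mathbb S_\Lambda=\sqrt M(\hat\Lambda-\Lambda).$$

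Almost surely $\hat\Delta(x)-\Delta(x)$ depends on $x$ only through $F(x)$. Thus $\|\mathbb S_\Delta\|$ is also the supremum of $\sqrt M|\hat\Delta-\Delta|$ over any interval that $F$ maps onto $[a,b]$.

Put $Q=G^{-1}$ and $R=G\circ F^{-1}$, and fix $L>1$. Call a function *regular* on an interval if its derivative there lies in $[1/L,L]$ and has Lipschitz constant at most $L$. Let $J_1=[a-1/L,b+1/L]$. Let $J_2=J_1$ for the horizontal shift and $J_2=R(J_1)$ for the vertical shift. Our conditions are as follows.

**(A1)** $\lambda_j\ge1/L$ and $J_j\subset[1/L,1-1/L]$ for $j=1,2$.

**(A2)** Each $h_j$ is regular on $J_j$. The function $Q$ (horizontal shift) or $R$ (vertical shift) is regular on $J_1$.

**(A3)** The densities $B_{ji}'$ are positive and continuously differentiable on $J_j$. For some $1\le\mu\le L\sqrt M$, the functions $q_{ji}=B_{ji}'/(M_jh_j')$ satisfy

$$I_j(p)=\sum_i\frac{q_{ji}'(p)^2}{q_{ji}(p)}\le\mu^2,\qquad p\in J_j .$$

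Here $I_j(p)$ is the Fisher information that the label of an observation carries about its quantile level $p$.

Let $\mathbb W_1,\mathbb W_2$ be independent, continuous, centered Gaussian processes with covariances

$$K_j(p,p')=h_j(p\wedge p')-\frac1{M_j}\sum_iB_{ji}(p)B_{ji}(p'),$$

and put $v=\max_j\sup_{p\in J_j}K_j(p,p)$. With $\mathbb V_j=\mathbb W_j/(\sqrt{\lambda_j}\,h_j')$, the Gaussian counterpart $\mathbb Z$ of $\mathbb S$ is

$$\mathbb Z_\Delta=Q'\,(\mathbb V_1-\mathbb V_2)\qquad\text{or}\qquad\mathbb Z_\Lambda=\mathbb V_2\circ R-R'\,\mathbb V_1 .$$

**Theorem 1** *Assume (A1)–(A3). For either shift and every $A>0$, the samples can be coupled with a copy of $\mathbb Z$ so that*

$$P\left(\|\mathbb S-\mathbb Z\|>C\,\frac{\ell^{7/2}+\sqrt{v\mu}\;\ell}{\sqrt M}\right)\le CM^{-A}.\tag{1}$$

*If each sample contains at most $L$ distinct laws, then $\ell^{7/2}$ may be replaced by $\ell^2$.*

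More informative ranks increase $\mu$ but decrease $v$. In the following cases their product stays bounded.

**Corollary 1** *Assume (A1) and (A2). There is a coupling under which, whp:*

*(i) $\|\mathbb S-\mathbb Z\|\le C\ell^2/\sqrt M$ for perfectly ranked GRSS with set sizes at most $L$;*

*(ii) $\|\mathbb S-\mathbb Z\|\le C\ell^{7/2}/\sqrt M$ for perfectly ranked BRSS with any numbers of cycles and any set sizes satisfying $1/L\le k_1/k_2\le L$;*

*(iii) the bound in (ii) holds for BRSS of arbitrary set sizes ranked by a concomitant variable, if that variable and the response have a Gaussian copula with correlation at most $1-1/L$ in absolute value.*

Part (iii) includes the normal ranking error model of Dell and Clutter (1972) with a fixed positive error variance.

**Remark 1** The power $M^{-1/2}$ cannot be improved. The estimated Q–Q or P–P curve has at most $M$ jumps, and whp it rises by at least a positive constant over the range considered. Hence $\mathbb S$ has a jump of size at least $c/\sqrt M$, and its distance from every continuous process is at least half of that.

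**Remark 2** If the set sizes are bounded, $F$ and $G$ are fixed, and the design proportions and $\lambda_1$ converge, then $\mathbb Z$ converges in law. Thus, on compact ranges and under (A2), part (i) is a quantitative form of Theorems 1 and 2 of Ghosh and Tiwari (2007). In part (ii) the standard deviation of $\mathbb Z$ has order $k_1^{-1/4}\ge M^{-1/4}$. The error is therefore negligible relative to $\mathbb Z$ even with one cycle.

## 3 Band widths and a test

Ghosh and Tiwari (2007, Remarks 1 and 2) showed that a BRSS gives smaller pointwise variances than a simple random sample. We now find the effect of a large set size on simultaneous bands.

Let both samples be perfectly ranked BRSS with set size $k$. For the horizontal shift put $w_j=Q'/\sqrt{\lambda_j}$ and $\theta_j(p)=p$. For the vertical shift put $w_1=R'/\sqrt{\lambda_1}$, $w_2=1/\sqrt{\lambda_2}$, $\theta_1(p)=p$ and $\theta_2=R$. Define

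$$s^2=\sum_{j=1}^2w_j^2\sqrt{\frac{\theta_j(1-\theta_j)}\pi},\qquad s_*=\|s\|,\qquad\gamma=\frac1{2s^2}\sum_{j=1}^2w_j^2\theta_j' .$$

With $\Upsilon(u)=ue^{-u^2/2}/\sqrt{2\pi}$, let

$$N_k(u)=2\sqrt k\int_a^b\gamma(p)\,\Upsilon\!\left(\frac{us_*}{s(p)}\right)dp .$$

For large $k$, the equation $N_k(u)=1$ has a unique solution $u_k\ge1$.

**Theorem 2** *For perfectly ranked BRSS with common set size $k\to\infty$ and any numbers of cycles, assume (A1) and (A2). Then $u_k^2\sim\log k$, and for every real $x$,*

$$P\left\{u_k\left(\frac{k^{1/4}\|\mathbb S\|}{s_*}-u_k\right)\le x\right\}\to\exp(-e^{-x}).$$

*The same holds with $\mathbb Z$ in place of $\mathbb S$.*

Hence, at any fixed confidence level, the constant-width band centered at $\hat\Delta$ or $\hat\Lambda$ has half-width

$$\{1+o(1)\}\,s_*\frac{\sqrt{\log k}}{k^{1/4}\sqrt M}.$$

Under $F=G$ the constants are explicit, which gives a test that needs no resampling.

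**Corollary 2** *In Theorem 2, let $F=G$ and $a<1/2<b$. Then*

$$P\left\{\sqrt{\pi k}\,\frac{M_1M_2}M\|\hat\Lambda\|^2-\frac12\log(2\pi k)\le x\right\}\to\exp(-e^{-x}).$$

## 4 Bootstrapped shift functions

Let both samples be BRSS with set size $k$ and $m\ge2$ cycles, so that $M=2km$. Within each rank of each sample, draw $m'$ observations with replacement. Compute $\hat\Delta^*$ and $\hat\Lambda^*$ from the resulting empirical distribution functions. Let $\mathbb S^*$ be $\sqrt M(\hat\Delta^*-\hat\Delta)\circ F^{-1}$ or $\sqrt M(\hat\Lambda^*-\hat\Lambda)$, and let $c^*_\alpha$ be the conditional $(1-\alpha)$-quantile of $\|\mathbb S^*\|$. The band of half-width $c^*_\alpha/\sqrt M$ has coverage

$$\mathcal C=P(\|\mathbb S\|\le c_\alpha^*).$$

Ghosh and Tiwari (2007) use $m'=m$. For related procedures, see Modarres et al. (2006) and Frey (2014). In survey sampling it is well known that $m'=m$ underestimates variances in small strata and that $m'=m-1$ removes this bias (Bickel and Freedman, 1984; Rao and Wu, 1988). The next theorem gives the consequences for simultaneous bands.

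**Theorem 3** *For the balanced samples just described, assume (A1) and (A2), and fix $0<\alpha<1$.*

*(i) If $m'=m-1$, then for all $k\ge1$, all $m\ge2$ and all ranking rules,*

$$|\mathcal C-(1-\alpha)|\le C\ell^{7/4}k^{1/8}M^{-1/4}\le C\ell^{7/4}M^{-1/8}.$$

*(ii) Let $m'=m$, let ranking be perfect, and let $M\to\infty$ with $F,G$ fixed. If $(\log k)/m\to\tau\in[0,\infty]$, then*

$$\mathcal C\to(1-\alpha)^{\exp(\tau/2)},$$

*where the limit is zero for $\tau=\infty$. In particular, $\mathcal C\to1-\alpha$ if and only if $(\log k)/m\to0$.*

Thus $m\to\infty$, which removes the variance bias, does not by itself validate the usual band.

## 5 Discussion and conclusion

Under the stated conditions, the shift processes admit Gaussian approximations within a logarithmic factor of the best possible rate. The processes $\mathbb W_j$ that achieve (1) are transformations of those that approximate $\hat F$ and $\hat G$. For this reason (1) does not conflict with Kiefer's theorem.

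We do not claim that the powers of $\log M$ are sharp, and we have not treated the tails of $F$ and $G$. For ranking rules that violate (A3), we obtain only the weaker coupling (16), in the setting of Sect. 4. The limits in Sect. 3 have not been examined numerically, and convergence to a Gumbel law is often slow. Finally, all widths are expressed in terms of measured units and ignore the cost of ranking.

## Appendix: Proofs

We may assume that $M$ is large. Successive couplings are joined through conditional distributions on an enlarged probability space. We repeatedly use the following consequence of Dudley's entropy bound and Gaussian concentration.

**(G)** Let $\zeta$ be a continuous centered Gaussian process on an interval of length at most one. If its variance is at most $\sigma^2$ and $E\{\zeta(t)-\zeta(t')\}^2\le C\sigma^2M^2|t-t'|$, then $\sup|\zeta|\le C\sigma\sqrt\ell$ whp.

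Let $\Gamma_1$ and $\Gamma_2$ be the empirical distribution functions of $U_{1i}=h_1(F(X_i))$ and $U_{2i}=h_2(G(Y_i))$. Then $E\Gamma_j=\mathrm{id}$, and $\sqrt{M_j}(\Gamma_j-\mathrm{id})$ has the covariance of $W_j=\mathbb W_j\circ h_j^{-1}$. Moreover, $E\{W_j(t)-W_j(t')\}^2\le|t-t'|$.

At $t=h_1(p)$, the estimated Q–Q or P–P curve equals, respectively,

$$\begin{aligned}
\Psi(\Gamma_1,\Gamma_2)&=\phi_2\circ\Gamma_2^{-1}\circ\phi_1\circ\Gamma_1,&\phi_1&=h_2\circ h_1^{-1},&\phi_2&=Q\circ h_2^{-1};\\
\Psi(\Gamma_1,\Gamma_2)&=\phi_2\circ\Gamma_2\circ\phi_1\circ\Gamma_1^{-1},&\phi_1&=h_2\circ R\circ h_1^{-1},&\phi_2&=h_2^{-1}.
\end{aligned}$$

Put

$$\mathcal L(f_1,f_2)=\pm(\phi_2'\circ\phi_1)\,(\phi_1'f_1-f_2\circ\phi_1),$$

with the plus sign for the horizontal shift. Then

$$\mathbb S=\sqrt M\{\Psi(\Gamma_1,\Gamma_2)-\Psi(\mathrm{id},\mathrm{id})\}\circ h_1,\qquad
\mathbb Z=\sqrt M\,\mathcal L\left(\frac{W_1}{\sqrt{M_1}},\frac{W_2}{\sqrt{M_2}}\right)\circ h_1.\tag{2}$$

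Let $T_j=h_j(J_j)$, $T_1^0=h_1([a,b])$ and $T_2^0=\phi_1(T_1^0)$. Choose closed intervals $T_j'$ such that $T_j^0\subset T_j'\subset T_j$, with margins at least $c$ in both inclusions. Each $\phi_j$ is regular on $T_j$, with a larger constant. We replace it outside $T_j$ by its linear extension. This has no effect whp, because all points at which it is evaluated lie within $O(\sqrt{\ell/M})$ of $T_j^0$.

Choose $d$ with $M\le2^d<2M$, and call $2^{-d}\{0,\dots,2^d\}$ the grid. Bernstein's inequality for pairs of grid points, followed by monotone interpolation, shows that whp $e=\Gamma_j-\mathrm{id}$ satisfies

$$|e(t)-e(t')|\le C\omega(|t-t'|)\quad\text{on }[0,1],\qquad\omega(x)=\sqrt{\ell x/M}+\ell/M.\tag{3}$$

The first two lemmas are auxiliary and concern only linear statistics. They use the martingale embedding method of Eldan et al. (2020) and a resolvent argument of the kind in Kato (1973). For matrices, $\|\cdot\|$ is the operator norm.

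**Lemma 1** *Let $H$ be a sum of at most $M$ independent positive semidefinite matrices of order at most $4M$, each of norm $O(\ell)$, and let $\bar H=EH$. Then $\|H^{1/2}-\bar H^{1/2}\|\le C\ell^2$ whp. The same holds if $H$ is an average of finitely many such sums, possibly dependent, all with mean $\bar H$.*

*Proof of Lemma 1* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric matrices $Z_i$ of order $D$ with $\|Z_i\|\le r$ and $\|\sum EZ_i^2\|\le V$, it gives

$$P\left(\Big\|\sum Z_i\Big\|\ge y\right)\le2D\exp\{-y^2/(2V+2ry/3)\}.$$

Apply it to $E_z=(\bar H+z)^{-1/2}(H-\bar H)(\bar H+z)^{-1/2}$, for which $r,V\le C\ell/z$. With $\kappa=C\ell^2$, we get $\|E_z\|\le\sqrt{\kappa/z}$ whp for each $z\ge\kappa$.

For an average, Markov's inequality shows that whp at most a fraction $1/M$ of the sums violate this bound. Each sum has $\|E_z\|\le CM\ell/z$, so the average has $\|E_z\|\le2\sqrt{\kappa/z}$.

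Now $\|E_z\|$ is the least $y$ with $\pm(H-\bar H)\preceq y(\bar H+z)$, so it is nonincreasing in $z$. A union bound over dyadic multiples of $\kappa$ gives $\|E_z\|\le3\sqrt{\kappa/z}$ throughout $[\kappa,M^3]$, whp. Finally,

$$H^{1/2}-\bar H^{1/2}=\frac1\pi\int_0^\infty\sqrt z\,\{(\bar H+z)^{-1}-(H+z)^{-1}\}\,dz .$$

The norm of the expression in braces is at most $1/z$ for $z\le36\kappa$, at most $2\|E_z\|/z$ for $36\kappa\le z\le M^3$, and at most $CM\ell/z^2$ thereafter. The integral is therefore $O(\sqrt\kappa\,\ell)$. □

For $u\in(0,1]$, let $\xi(u)$ be the vector of indicators $1\{u\in I\}$, where $I$ runs over the left-open dyadic intervals of levels $0,\dots,d$. Then $|\xi(u)|^2=d+1$. For each grid point $t$, binary expansion gives a vector $\eta_t$ with $|\eta_t|^2\le d+1$ and $1\{u\le t\}=\langle\eta_t,\xi(u)\rangle$.

**Lemma 2** *Let $U_1,\dots,U_n$, $n\le M$, be independent with arbitrary laws on $(0,1]$. Then $S=\sum_i\{\xi(U_i)-E\xi(U_i)\}$ can be coupled with a centered Gaussian vector $\zeta$ of the same covariance so that $\max_t|\langle\eta_t,S-\zeta\rangle|\le C\ell^{7/2}$ whp.*

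*Proof of Lemma 2* Generate the dyadic cell of $U_i$ in $d$ stages, using independent Brownian motions $\mathbb B_i$. Suppose the current cell $I$ has children $I'$ and $I''$. Start at $P(U_i\in I'\mid U_i\in I)$ and follow the increments of $\mathbb B_i$ until reaching $1$ or $0$. Move to $I'$ or $I''$ accordingly. During this stage put

$$f_i(x)=E\{\xi(U_i)\mid U_i\in I'\}-E\{\xi(U_i)\mid U_i\in I''\},$$

where $x$ denotes time. A stage with a child of probability zero takes no time. After the last stage put $f_i(x)=0$. Then $|f_i|^2\le C\ell$ and

$$S=\sum_i\int_0^\infty f_i\,d\mathbb B_i .$$

The exit time $T$ of Brownian motion from a unit interval satisfies $Ee^T\le1/\cos(2^{-1/2})<e$ from every starting point. Hence the $i$th construction is still running at time $x$ with probability at most $e^{d-x}$.

Let $H_x=\sum_if_i(x)f_i(x)^\top$ and $\bar H_x=EH_x$. By the representation theorem for continuous martingales, $S=\int H_x^{1/2}d\mathbb B(x)$ for a vector Brownian motion $\mathbb B$. The vector $\zeta=\int\bar H_x^{1/2}d\mathbb B(x)$ is Gaussian, and it has the covariance of $S$ by Itô's isometry.

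Take $x_0=C\ell$ with $C$ large. Whp $H_x=0$ for all $x>x_0$, and $\int_{x_0}^\infty\|\bar H_x\|dx\le1$. Lemma 1 applies at each $x\le x_0$. By Fubini's theorem and Markov's inequality, whp its bound fails on a set of times of measure at most $1/M$. On that set, $\|H_x^{1/2}-\bar H_x^{1/2}\|^2\le CM\ell$. Therefore, whp,

$$\int_0^\infty\|H_x^{1/2}-\bar H_x^{1/2}\|^2dx\le C\ell^5 .$$

On this event, each $\langle\eta_t,S-\zeta\rangle$ is the terminal value of a continuous martingale with quadratic variation at most $C\ell^6$. The exponential martingale inequality and a union bound finish the proof. □

Apply Lemma 2 to each sample, and interpolate between grid points using (3) and (G). We obtain independent $W_1,W_2$ such that, whp,

$$\sup_{[0,1]}\left|\Gamma_j-\mathrm{id}-W_j/\sqrt{M_j}\right|\le C\ell^{7/2}/M.\tag{4}$$

Komlós et al. (1975) couple the centered counting process of $n$ independent uniform variables with $\sqrt n$ times a Brownian bridge, with error exceeding $C\log n+x$ with probability at most $Ce^{-cx}$. If each sample contains at most $L$ distinct laws, applying this to each law gives (4) with $\ell$ in place of $\ell^{7/2}$.

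Write OU$(\nu)$ for the centered stationary Gaussian process with covariance $e^{-\nu|t-t'|}/(2\nu)$.

**Lemma 3** *Assume (A1)–(A3), and let $\mu_1=C\mu$ with $C$ sufficiently large. On $T_j'$, the process $W_j$ has the law of the sum of an OU$(\mu_1)$ process and an independent centered Gaussian process $W_{j0}$. The latter is continuously differentiable, and whp*

$$\sup_{T_j'}|W_{j0}|\le C\sqrt{v\ell},\qquad\sup_{T_j'}|W_{j0}'|\le C\sqrt{\mu\ell}.$$

*Proof of Lemma 3* Drop the index $j$ and write $n=M_j$. Let $n\pi_i$ be the density of $U_i$ on $T$, so that $\pi_i=q_i\circ h^{-1}$. Then $\sum\pi_i=1$ and $\sum\pi_i'^2/\pi_i\le L^2\mu^2$.

Fix finitely many points $t_r\in T'$ and real numbers $a_r$. Put

$$\varphi(u)=\sum_ra_r1\{u\le t_r\},\qquad c_i=E\varphi(U_i),\qquad g=\sum_i\pi_ic_i .$$

Since $g'=\sum\pi_i'(c_i-g)$, Cauchy–Schwarz gives the Cramér–Rao bound $g'^2\le L^2\mu^2\sum\pi_i(c_i-g)^2$. Consequently $V=\operatorname{Var}\sum a_rW(t_r)$ satisfies

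$$V=\frac1n\sum_i\operatorname{Var}\varphi(U_i)\ge\int_T\sum_i\pi_i(\varphi-c_i)^2\ge\int_T\left\{(\varphi-g)^2+\frac{g'^2}{L^2\mu^2}\right\}.\tag{5}$$

Let $f(t)=\sum a_re^{-\mu_1|t-t_r|}/(2\mu_1)$, which solves $-f''+\mu_1^2f=\sum a_r\delta_{t_r}$. The corresponding variance for OU$(\mu_1)$ is

$$V_0=\sum_ra_rf(t_r)=\int_{\mathbb R}(f'^2+\mu_1^2f^2).$$

Take a smooth $\chi:\mathbb R\to[0,1]$, supported in $T$ and equal to one on $T'$, with $|\chi''|\le C$. Put $f_0=\chi f$. Integration by parts gives $\int f_0'^2=\int\chi^2f'^2-\int\chi\chi''f^2$. Hence

$$\int(f_0'^2+L^2\mu^2f_0^2)\le V_0$$

as soon as $\mu_1^2\ge L^2\mu^2+\sup|\chi''|$. By (5) and Cauchy–Schwarz,

$$V_0=\int f_0'\varphi=\int f_0'(\varphi-g)-\int f_0g'\le\sqrt{V_0V}.$$

Thus $V_0\le V$, and the difference of the two covariance kernels is a covariance kernel on $T'$. This defines $W_{j0}$ and also shows that $v\ge1/(2\mu_1)$.

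The singularities of the two kernels on the diagonal cancel. Their difference has the continuous mixed derivative

$$\frac{\mu_1}2e^{-\mu_1|t-t'|}-n\sum_i\pi_i(t)\pi_i(t').$$

This is the covariance of the mean-square derivative $W_{j0}'$. The subtracted kernel is positive semidefinite. Hence $W_{j0}'$ has variance at most $\mu_1/2$ and increment variance at most $\mu_1^2|t-t'|$. It therefore has a continuous version, and (G) gives both bounds. □

*Proof of Theorem 1*

**Step 1: separation of scales.** Let $\mu_l=2^{l-1}\mu_1$, and let $l^*=O(\ell)$ be the largest $l$ with $\mu_l\le M/\ell^2$. Put

$$\psi(x)=\sqrt3\,(e^{-x}-e^{-2x})1\{x>0\},\qquad W_{jl}(t)=\int\psi(\mu_l(t-y))\,d\mathbb B_{jl}(y)\quad(l\ge1),$$

with independent two-sided Brownian motions $\mathbb B_{jl}$. The spectral density of $W_{jl}$ at frequency $z$ is

$$\frac1{2\pi}\left(\frac1{z^2+\mu_l^2}-\frac1{z^2+\mu_{l+1}^2}\right),$$

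while that of OU$(\nu)$ is $1/\{2\pi(z^2+\nu^2)\}$. By Lemma 3 and telescoping, the processes in (4) can be realized as

$$W_j=W_{j0}+\sum_{l=1}^{l^*}W_{jl}+O_j\quad\text{on }T_j',\tag{6}$$

where all terms are independent and $O_j$ is OU$(\mu_{l^*+1})$.

For $l\ge1$, the process $W_{jl}$ has variance $1/(4\mu_l)$ and increment variance at most $|t-t'|$. It is continuously differentiable. Its derivative has variance $O(\mu_l)$ and increment variance $O(\mu_l^2|t-t'|)$.

Put $e_{jl}=W_{jl}/\sqrt{M_j}$. By (G) and Lemma 3, whp on $T_j'$,

$$|e_{jl}|\le C\beta_l,\qquad|e_{jl}'|\le C\delta_l\qquad(0\le l\le l^*),\tag{7}$$

where

$$\beta_0=\sqrt{\frac{v\ell}M},\quad\delta_0=\delta_1,\qquad\beta_l=\sqrt{\frac\ell{M\mu_l}},\quad\delta_l=\sqrt{\frac{\mu_l\ell}M}\quad(l\ge1).$$

Also, whp, $|O_j|/\sqrt{M_j}\le C\ell^{3/2}/M$ on $T_j'$.

Choose a smooth cutoff $\chi_j$ supported in $T_j'$, equal to one within distance $c$ of $T_j^0$, and with $|\chi_j'|\le C$. Define

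$$\Gamma_{j,-1}=\mathrm{id},\qquad\Gamma_{j,l}=\mathrm{id}+\chi_j(e_{j0}+\dots+e_{jl}),\qquad\Psi_l=\Psi(\Gamma_{1,l},\Gamma_{2,l}).$$

We have $\sum_l\beta_l\le C\sqrt{\ell/M}\le C\delta_0$ and $\sum_{i\le l}\delta_i\le C\delta_l\le C/\sqrt\ell$. Under (7), each $\Gamma_{j,l}$ is therefore a diffeomorphism of $\mathbb R$ with

$$\Gamma_{j,l}-\mathrm{id}=O(\sqrt{\ell/M}),\qquad\Gamma_{j,l}'=1+O(\delta_l).\tag{8}$$

Near $T_j^0$, the functions $\Gamma_j$ and $\Gamma_{j,l^*}$ differ by $O(\ell^{7/2}/M)$. So do their inverses, because $\Gamma_j$ is monotone and $\Gamma_{j,l^*}'\ge1/2$. Hence, on $T_1^0$,

$$\Psi(\Gamma_1,\Gamma_2)=\Psi_{l^*}+O(\ell^{7/2}/M).\tag{9}$$

**Step 2: adding one scale.** Suppose that $\Gamma$ and $\Gamma+e$ have derivatives $1+O(\delta_l)$, that $e=O(\beta_l)$, and that $\tilde y-y=O(\beta_l)$. The mean value theorem, applied to $\Gamma+e$, gives

$$\begin{aligned}(\Gamma+e)(\tilde y)-\Gamma(y)&=\tilde y-y+e(y)+O(\beta_l\delta_l),\\
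(\Gamma+e)^{-1}(\tilde y)-\Gamma^{-1}(y)&=\tilde y-y-e(\Gamma^{-1}(y))+O(\beta_l\delta_l).\end{aligned}$$

If, in addition, $y$ and $\tilde y$ lie within $O(\delta_l)$ of $t$, then

$$\phi_j(\tilde y)-\phi_j(y)=\phi_j'(t)(\tilde y-y)+O(\beta_l\delta_l).$$

Apply these relations successively to the four maps that compose $\Psi$. By (8), the cutoffs equal one at all points involved. We obtain, on $T_1^0$,

$$\Psi_l-\Psi_{l-1}=\mathcal L(e_{1l}\circ\tau_{1l},\,e_{2l}\circ\tau_{2l})+O(\beta_l\delta_l).\tag{10}$$

For the horizontal and vertical shifts, respectively, the time changes are

$$\begin{aligned}\tau_{1l}&=\mathrm{id},&\tau_{2l}&=\Gamma_{2,l-1}^{-1}\circ\phi_1\circ\Gamma_{1,l-1}\circ\phi_1^{-1};\\
\tau_{1l}&=\Gamma_{1,l-1}^{-1},&\tau_{2l}&=\phi_1\circ\Gamma_{1,l-1}^{-1}\circ\phi_1^{-1}.\end{aligned}$$

In particular $\tau_{j0}=\mathrm{id}$. By (8) and the Lipschitz continuity of $\phi_1'$, we have $\tau_{jl}'=1+O(\delta_l)$ on $\mathbb R$. The errors in (10) satisfy

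$$\sum_{l=0}^{l^*}\beta_l\delta_l\le C(\sqrt{v\mu}\,\ell+\ell^2)/M.\tag{11}$$

**Step 3: undoing the time changes.** Let $\mathcal F_l$ be generated by $W_{10},W_{20}$ and the $\mathbb B_{ji}$ with $i\le l$. If (7) fails at some level below $l$, redefine $\tau_{1l}=\tau_{2l}=\mathrm{id}$. Then $\tau=\tau_{jl}$ is always an $\mathcal F_{l-1}$-measurable diffeomorphism with $|\tau'-1|\le C\delta_l\le1/2$. For $l\ge1$ define

$$\widetilde W_{jl}(t)=\int\psi\big(\mu_l(t-\tau^{-1}(y))\big)\sqrt{(\tau^{-1})'(y)}\;d\mathbb B_{jl}(y).$$

The substitution $y=\tau(z)$ shows that, given $\mathcal F_{l-1}$, the pair $(\widetilde W_{1l},\widetilde W_{2l})$ has the law of $(W_{1l},W_{2l})$. This law is nonrandom, and the pair is $\mathcal F_l$-measurable. By induction, replacing every $W_{jl}$ with $l\ge1$ in (6) by $\widetilde W_{jl}$ gives a pair $(\widetilde W_1,\widetilde W_2)$ with the same law as $(W_1,W_2)$ on $T_1'$ and $T_2'$.

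Given $\mathcal F_{l-1}$, the process $W_{jl}\circ\tau-\widetilde W_{jl}$ is centered Gaussian. Its variance at $t$ is

$$\int\left\{\psi\big(\mu_l(\tau(t)-\tau(z))\big)\sqrt{\tau'(z)}-\psi(\mu_l(t-z))\right\}^2dz.$$

Here $\tau(t)-\tau(z)=(t-z)\{1+O(\delta_l)\}$, and $|\psi(x)|+|\psi'(x)|\le Ce^{-|x|}$ for $x\ne0$. The expression in braces is therefore $O(\delta_le^{-\mu_l|t-z|/4})$, so the variance is $O(\delta_l^2/\mu_l)=O(\ell/M)$. The increment variance is $O(|t-t'|)$. By (G), whp,

$$\sup_{T_j^0}\left|e_{jl}\circ\tau_{jl}-\widetilde W_{jl}/\sqrt{M_j}\right|\le C\ell/M\qquad(1\le l\le l^*).\tag{12}$$

Sum (10) over $l$, and use (9), (11), (12) and the bound on $O_j$. On $T_1^0$, whp,

$$\Psi(\Gamma_1,\Gamma_2)-\Psi(\mathrm{id},\mathrm{id})=\mathcal L\left(\frac{\widetilde W_1}{\sqrt{M_1}},\frac{\widetilde W_2}{\sqrt{M_2}}\right)+O\left(\frac{\ell^{7/2}+\ell^2+\sqrt{v\mu}\,\ell}M\right).$$

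By (2), this proves (1). The term $\ell^{7/2}$ enters only through (4), so the last assertion follows from the sharper form of (4). □

*Proof of Corollary 1* We may enlarge $L$. In (i), $I_j$ is the variance of $(\log B_{ji}')'$ under the weights $q_{ji}$. These derivatives are bounded on $J_j$, and the number of distinct laws is bounded.

In (ii), the rank minus one has the Bin$(k_j-1,p)$ law under the weights $q_{ji}(p)$. Thus $I_j(p)=(k_j-1)/\{p(1-p)\}$. Let $N,N'$ be independent Bin$(k_j,p)$ variables. Then

$$k_jK_j(p,p)=\sum_{r=1}^{k_j}P(N\ge r>N')=E(N-N')_+\le\sqrt{k_j/8}.\tag{13}$$

We can therefore take $\mu=C\sqrt{\max_jk_j}\le C\sqrt M$, and $v\mu\le C$.

In (iii), the rank depends on $p$ only through the unit's concomitant variable. Its Fisher information is at most that of the concomitant. If $\rho$ is the copula correlation and $\Phi$ is the standard normal distribution function, the latter equals $\rho^2\{(\Phi^{-1})'(p)\}^2/(1-\rho^2)$. This is bounded on $J_j$. □

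*Proof of Theorem 2* The functions $s$ and $\gamma$ are Lipschitz and bounded away from zero and infinity. For large $u$, this gives

$$c\sqrt k\,u^{-1}e^{-u^2/2}\le N_k(u)\le C\sqrt k\,ue^{-u^2/2},$$

so $u_k^2\sim\log k$. For each $\epsilon>0$, the set where $s\le(1-\epsilon)s_*$ contributes a vanishing fraction of the integral. It follows that $N_k(u_k+x/u_k)\to e^{-x}$.

Since $k\le M$, we have $u_kk^{1/4}\ell^{7/2}/\sqrt M\to0$. By Corollary 1(ii), it suffices to treat $\mathbb Z$. We use the blocking method for locally stationary Gaussian processes (compare Hüsler, 1990).

**Step 1: the covariance.** Let $B_r$ be the Beta$(r,k-r+1)$ distribution function and $\bar B_r=1-B_r$. Both samples have the kernel $K(t,t')=k^{-1}\sum_rB_r(t)\bar B_r(t')$ for $t\le t'$. Denote its correlation function by $\varrho_0$. By (13) and the Wasserstein form of the Berry–Esseen theorem,

$$K(t,t)=\sqrt{\frac{t(1-t)}{\pi k}}\,\{1+O(k^{-1/2})\}$$

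uniformly on $[1/L,1-1/L]$. On this interval $\sum_rB_r'=k$ and $\max_rB_r'\le C\sqrt k$. Hence $|K(t,t)-K(t',t')|\le|t-t'|$, and the increment variance is

$$|t-t'|-\frac1k\sum_r\{B_r(t)-B_r(t')\}^2=|t-t'|+O(\sqrt k\,|t-t'|^2).$$

For small $\sqrt k|t-t'|$, it follows that

$$1-\varrho_0(t,t')=\frac{|t-t'|}{2K(t,t)}\{1+O(\sqrt k|t-t'|)\}.$$

Let $t\le y\le t'$. By likelihood ratio ordering, $B_r(t)/B_r(y)$ is nonincreasing in $r$ and $\bar B_r(t')/\bar B_r(y)$ is nondecreasing in $r$. Chebyshev's sum inequality, with weights $B_r(y)\bar B_r(y)$, gives

$$K(t,t')K(y,y)\le K(t,y)K(y,t').$$

Thus $\varrho_0(t,t')\le\varrho_0(t,y)\varrho_0(y,t')$. Subdividing $[t,t']$ yields $0\le\varrho_0(t,t')\le e^{-c\sqrt k|t-t'|}$.

The correlation function of $\mathbb Z$ is

$$\varrho(p,p')=\sum_j\nu_j(p)\nu_j(p')\varrho_0(\theta_j(p),\theta_j(p')),\qquad \nu_j=w_j\sqrt{\frac{K(\theta_j,\theta_j)}{\operatorname{Var}\mathbb Z}} .$$

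The vector $(\nu_1,\nu_2)$ has unit length and Lipschitz constant $O(\sqrt k)$. Writing $y=\sqrt k|p-p'|$, we conclude that

$$0\le\varrho\le e^{-cy},\qquad1-\varrho=\gamma(p)\,y\,\{1+O(y+k^{-1/2})\}\quad\text{for small }y.\tag{14}$$

Also $\operatorname{Var}\mathbb Z=k^{-1/2}s^2\{1+O(k^{-1/2})\}$.

**Step 2: exceedances within blocks.** For a centered stationary Gaussian process with covariance $e^{-g|y|}$, the probability of exceeding $u$ on an interval of fixed length $h$ is asymptotic to $gh\Upsilon(u)$. Restricting the process to a lattice of mesh $\eta/u^2$ changes this by a factor that tends to one as $u\to\infty$ and then $\eta\to0$ (Leadbetter et al., 1983, Theorem 12.2.9 and Lemma 12.2.11).

Put $u=u_k+x/u_k$, fix $\epsilon>0$, and rescale time by $\sqrt k$. Divide the interval into blocks of a small fixed length $h$, with left endpoints corresponding to $p_i$. One shorter block may remain; its exceedance probability tends to zero. On block $i$, the threshold $us_*k^{-1/4}$ for $|\mathbb Z|$ becomes $z_i+o(1/u)$ after standardization, where $z_i=us_*/s(p_i)\in[u,Cu]$. With $n_i=2h\gamma(p_i)\Upsilon(z_i)$, we have $\sum n_i\to e^{-x}$ and $\max n_i\to0$.

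For small $h$ and large $k$, (14) places the correlation on block $i$ between two exponential correlations. Their rates can be taken from a fixed finite set and within factors $1\pm\epsilon$ of $\gamma(p_i)$.

Let $E_i$ be the event that $|\mathbb Z|$ exceeds the threshold on block $i$. Let $E_i'\subset E_i$ be the same event on a lattice of mesh $\eta/z_i^2$ in the first fraction $1-\epsilon$ of the block. For small $\eta$ and large $k$, Slepian's inequality gives

$$(1-C\epsilon)n_i\le P(E_i')\le P(E_i)\le(1+C\epsilon)n_i.\tag{15}$$

For the lower bound we used that positive and negative lattice exceedances occur together with probability $O(z_i^4e^{-z_i^2})=o(n_i)$, because $\varrho\ge0$.

**Step 3: independence of blocks.** Lattice points in different blocks have correlation at most $\rho=e^{-c\epsilon h}<1$. Apply the normal comparison lemma (Leadbetter et al., 1983, Theorem 4.2.1) to the standardized lattice values and their negatives. It bounds the effect of making the blocks independent by a constant times $\sum\varrho\,e^{-u^2/(1+\rho)}$, where the sum is over pairs in different blocks. There are $O(\sqrt k\,u^2)$ lattice points, and by (14) the correlations with any one of them sum to $O(u^2)$. Hence

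$$\left|P\Big(\bigcap_iE_i'^c\Big)-\prod_i\{1-P(E_i')\}\right|\le C_\epsilon\sqrt k\,u^4e^{-u^2/(1+\rho)}\to0 .$$

By (15), replacing the $E_i'$ by the $E_i$ changes the first probability by at most $C\epsilon\sum n_i$. Letting $\epsilon\to0$ proves the theorem. □

*Proof of Corollary 2* Here $s_*^2=1/(2\sqrt\pi\lambda_1\lambda_2)$, $\gamma(1/2)=\sqrt\pi$ and $s_*^2/s^2(1/2+y)=(1-4y^2)^{-1/2}$. Laplace's method gives $N_k(u)\sim\sqrt{2\pi k}\,e^{-u^2/2}$, so $u_k^2=\log(2\pi k)+o(1)$. For $T=k^{1/4}\|\mathbb S\|/s_*$, Theorem 2 gives $(T^2-u_k^2)/2=u_k(T-u_k)+o_P(1)$, and the result follows. □

*Proof of Theorem 3*

**Step 1: a variance bound for every ranking rule.** Take two independent sets. Let $D_r$ and $D_r'$ indicate that their units labelled $r$ have quantile level at most $p$. The sums $N=\sum D_r$ and $N'=\sum D_r'$ are independent Bin$(k,p)$ variables. For $p\in J_j$,

$$kK_j(p,p)=E\sum_rD_r(1-D_r')\ge E(N-N')_+\ge c\sqrt k .$$

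Thus $\sigma^2=\sup_{[a,b]}\operatorname{Var}\mathbb Z$ satisfies $ck^{-1/2}\le\sigma^2\le C$. By independence and (A2), $\operatorname{Var}W_j\le C\sigma^2$ on $T_j^0$.

**Step 2: coupling the bootstrap.** Put $\vartheta=\sqrt{(m-1)/m'}$. For one sample, write $\xi_{ri}$ for the value of $\xi$ at the observation of rank $r$ in cycle $i$. The sum of the resampled vectors, multiplied by $m/m'$, has conditional covariance $\vartheta^2H$. Here $H$ is $m$ times the sum, over ranks, of the unbiased sample covariance matrices.

Equivalently, $H$ is the average over permutations $\pi$ of $\{1,\dots,m\}$ of

$$\frac m{2\lfloor m/2\rfloor}\sum_{r=1}^k\sum_{i\le m/2}(\xi_{r,\pi(2i-1)}-\xi_{r,\pi(2i)})(\xi_{r,\pi(2i-1)}-\xi_{r,\pi(2i)})^\top .$$

Each such sum has independent terms and mean $\bar H=\operatorname{Cov}\sum_{r,i}\xi_{ri}$, so Lemma 1 applies. Given data that satisfy its conclusion, a standard normal vector $g$ has $\max_t|\langle\eta_t,(H^{1/2}-\bar H^{1/2})g\rangle|\le C\ell^3$ whp.

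Given data that satisfy (3), Bernstein's inequality also yields (3) for the bootstrap function $\Gamma_j^*-\mathrm{id}$. Now apply Lemma 2 conditionally and interpolate. For data in a set of high probability, there is a conditional coupling with a copy $(W_1^\circ,W_2^\circ)$ of $(W_1,W_2)$ such that, whp,

$$\sup_{[0,1]}\left|\Gamma_j^*-\Gamma_j-\vartheta W_j^\circ/\sqrt{M_j}\right|\le C\ell^{7/2}/M .$$

Put $\beta=\sigma\sqrt{\ell/M}$, and note that $\omega(\beta)=o(\beta)$ by Step 1. Let $\Gamma=\mathrm{id}+e$ be either $\Gamma_j$ or $\Gamma_j^*$. The couplings and (G) give $e=O(\beta)$ on $T_j^0$. By (3) and monotonicity,

$$\Gamma^{\pm1}(y)=y\pm e(t)+O(\omega(\beta))\qquad\text{for }t\in T_j^0,\ y=t+O(\beta).$$

Since $\beta^2=O(\omega(\beta))$, the linearization of $\Psi$ by $\mathcal L$ has error $O(\omega(\beta))$, both for the data and for the resample. Hence, whp,

$$\|\mathbb S-\mathbb Z\|\le C\delta,\qquad\|\mathbb S^*-\vartheta\mathbb Z^\circ\|\le C\delta,\qquad\delta=\sigma^{1/2}\ell^{3/4}M^{-1/4}.\tag{16}$$

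The second statement is conditional on the data, and $\mathbb Z^\circ$ is a copy of $\mathbb Z$.

**Step 3: coverage.** Let $\Pi$ be the distribution function of $\|\mathbb Z\|$. It is positive and log-concave on $(0,\infty)$ and satisfies $\Pi(x)\le x/\sigma$. It is therefore continuous. Put $x_0=(1-\alpha)\sigma/4$. We claim that

$$P\big(\big|\|\mathbb Z\|-x\big|\le C\delta\big)\le C'\ell\delta/\sigma\qquad(x\ge x_0).$$

By (G), restricting $\mathbb Z$ to a lattice of mesh $1/M$ changes its norm by $O(\sqrt{\ell/M})=O(\delta)$ whp. Lattice values with standard deviation at most $c\sigma/\sqrt\ell$ stay below $x_0/2$ in absolute value, except with probability $O(1/M)$.

For the remaining values and their negatives we use Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1). It states that the maximum of $n\ge2$ centered jointly normal variables, with standard deviations at least $\sigma_0$, falls in a given interval of length $y$ with probability at most $Cy\sqrt{\log n}/\sigma_0$. This proves the claim.

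Let $\varepsilon=C\ell^{7/4}k^{1/8}M^{-1/4}$, which dominates $C'\ell\delta/\sigma$ by Step 1. By (16), for $x\ge x_0$,

$$|P(\|\mathbb S\|\le x)-\Pi(x)|\le\varepsilon,\qquad|P^*(\|\mathbb S^*\|\le\vartheta x)-\Pi(x)|\le\varepsilon,$$

where $P^*$ denotes conditional probability and the second bound holds for data in a set of high probability. With $x_\pm=\Pi^{-1}(1-\alpha\pm2\varepsilon)$, we get $\vartheta x_-\le c_\alpha^*\le\vartheta x_+$ on that set. Since $\vartheta x_\pm\ge x_0$,

$$\Pi(\vartheta x_-)-2\varepsilon\le\mathcal C\le\Pi(\vartheta x_+)+2\varepsilon.\tag{17}$$

For $m'=m-1$ we have $\vartheta=1$, which proves (i).

For (ii), $\vartheta=\sqrt{1-1/m}$. By passing to subsequences, we may assume that $k$ is constant or tends to infinity. If $k$ is constant, then $\tau=0$, the function $\Pi$ is fixed, and $\vartheta\to1$. Hence (17) gives $\mathcal C\to1-\alpha$.

If $k\to\infty$, define $x_\alpha$ by $\exp(-e^{-x_\alpha})=1-\alpha$. Theorem 2 gives

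$$u_k\left(\frac{k^{1/4}\vartheta x_\pm}{s_*}-u_k\right)=\vartheta\{x_\alpha+o(1)\}-(1-\vartheta)u_k^2\to x_\alpha-\frac\tau2 .$$

By (17) and Theorem 2 again, $\mathcal C\to\exp(-e^{-x_\alpha+\tau/2})=(1-\alpha)^{\exp(\tau/2)}$. The equivalence follows by taking subsequences along which $(\log k)/m$ converges in $[0,\infty]$. □
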